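# A direct proof of convergence for the nonlinear rescaling method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak and Teboulle proved a convergence theorem for the nonlinear rescaling method with exact minimization and a fixed parameter. It concerns convex programs with a Slater point and a nonempty bounded solution set, and $C^2$ scaling functions $\psi$ with $\psi'>0$, $\psi''<0$ and $\log\psi'$ convex. The multipliers converge to a dual solution, the objective values converge to the optimal value, and the primal averages are bounded with optimal limit points. We give a direct proof that uses neither conjugate kernels nor a convergence theorem for proximal methods. The primal assertions come from one telescoping sum. When $\psi'''(0)$ exists, convergence of the multipliers comes from one decreasing quantity. A longer elementary argument covers the remaining $C^2$ scaling functions, and shows that the multiplier sequence has finite length.

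*Keywords:* Convex optimization; Nonlinear rescaling; Multiplier methods; Kullback–Leibler divergence

## 1. Introduction

The nonlinear rescaling (NR) method is a family of multiplier methods indexed by a scaling function $\psi$. It contains the exponential multiplier method [9] and the modified barrier methods [5]. Its basic convergence result is Theorem 4.9 of Polyak and Teboulle [6].

Their proof begins in the dual space. The method is identified with a proximal algorithm whose kernel is built from the conjugate of $\psi$. Convergence of the multipliers is then quoted from Iusem, Svaiter and Teboulle [3]. Feasibility of the primal averages is deduced last, by separate arguments for the zero and the positive components of the limiting multiplier.

We proceed in the opposite order. After fixing notation in Section 2, we show in Section 3 that boundedness of the multipliers already gives all the primal assertions, with no division into cases. It also shows that every limit point $z$ of the multipliers is optimal. If $\psi'''(0)$ exists, the Kullback–Leibler divergence between $z$ and the current multiplier, plus a multiple of the dual gap, is nonincreasing, and this finishes the proof. Section 3 is thus a complete proof for every explicit scaling function in [6].

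Section 4 proves convergence of the multipliers with no third derivative, and so gives the whole theorem (Theorem 4.4). It is longer than Section 3, and is needed only for scaling functions that are irregular at the origin. Apart from elementary convexity, the only outside results used are a standard fact on level sets and, in Section 4, Ramsey's theorem for triangles. Section 5 gives examples, and Section 6 concludes.

We end this section with the work on which the proof draws.

- The dual ascent inequality and its use for complementary slackness are in [6, Proposition 4.3].
- Taking logarithms in the multiplier update to control the primal averages is the idea of Tseng and Bertsekas [9] for the exponential method. Yan and He [10] give a short ergodic analysis of Bregman multiplier methods, which include that case.
- Measuring progress by the Kullback–Leibler divergence when the method uses another kernel goes back to the quasi-Fejér analysis of [3]. The closest short argument we know is that of Teboulle [8]. It gives convergence of the whole sequence under a two-sided kernel inequality, which amounts to (2.4) together with $\sigma\equiv0$ in Lemma 3.3.
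- Section 4 belongs to the theory of self-contracted curves [1, 4] and follows Zolotov's strategy [11]. Ramsey's theorem produces roughly aligned triples, while a very long curve contains many points with no such triple. That work and its approximate version [2] concern metric spaces. Our distance is asymmetric and has no triangle inequality, so we prove both steps.

The descriptions of the arguments in [3, 8, 9] are from memory. We also recall that [3] assumes a $C^3$ kernel, in which case Section 3 alone covers every scaling function to which it applies. No proof below depends on these recollections.

## 2. The nonlinear rescaling method

Let $f:\mathbb R^n\to\mathbb R$ be convex and $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ concave. Consider
$$
(P)\qquad f^*=\min\{f(x): g_i(x)\ge0,\ i=1,\dots,m\}.
$$
Put $L(x,u)=f(x)-\langle u,g(x)\rangle$ and $h(u)=\inf_xL(x,u)$. The dual problem $(D)$ is to maximize $h$ over $\mathbb R^m_+$. On this set $h$ is upper semicontinuous and $h\le f^*$. We assume:

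**(P1)** The solution set $X^*$ of $(P)$ is nonempty and bounded.

**(P2)** There is a point $\hat x$ with $g_i(\hat x)>0$ for all $i$.

The scaling function $\psi$ is $C^2$ on an open interval containing $0$, and satisfies:

**(A1)** $\psi(0)=0$ and $\psi'(0)=1$.

**(A2)** $\psi'>0$.

**(A3)** $\psi''<0$.

**(A6)** $\log\psi'$ is convex.

These are the hypotheses of [6], in the form in which Sections 3 and 4 of that paper use them. Its further conditions (A4) and (A5) will not be needed.

Given $\mu>0$ and $u^0\in\mathbb R^m_{++}$, the sequences generated by the NR method satisfy, for $s\ge1$,
$$
x^s\in\operatorname*{argmin}_x\Big\{f(x)-\mu^{-1}\sum_{i}u_i^{s-1}\psi(\mu g_i(x))\Big\},\tag{2.1}
$$
$$
u_i^s=u_i^{s-1}\psi'(\mu g_i(x^s)),\qquad i=1,\dots,m.\tag{2.2}
$$
The minimum is taken over the open set where the objective is defined. We consider any such pair of sequences, and write $\bar x^s=s^{-1}\sum_{k=1}^sx^k$.

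To normalize, let $\kappa=-\psi''(0)$ and $\gamma=\kappa\mu$, and put
$$
w(t)=\psi'(t/\kappa),\quad r(t)=\frac1{w(t)}-1,\quad t^s=\gamma g(x^s),\quad H=\gamma h,\quad H_s=H(u^s).
$$
The update (2.2) then takes the two forms
$$
u_i^s=u_i^{s-1}w(t_i^s),\qquad u_i^{s-1}-u_i^s=u_i^s\,r(t_i^s).\tag{2.3}
$$
By (A6), $\log w$ lies above its tangent at $0$:
$$
\log w(t)\ge-t.\tag{2.4}
$$
The function $r$ is strictly increasing, and $r(t)=t+o(t)$ as $t\to0$. Thus $t\,r(t)=|t|\,|r(t)|$, and both factors are bounded away from zero when $t$ is. Hence for every $\eta>0$ there is $C_\eta>0$ with
$$
|t|+|r(t)|\le C_\eta\,t\,r(t)\qquad\text{whenever }|t|\ge\eta.\tag{2.5}
$$

## 3. Convergence analysis

We establish in turn dual ascent, the primal assertions, and convergence of the multipliers. The progress made at step $s$ is measured by
$$
e_s=\langle u^{s-1}-u^s,t^s\rangle=\sum_iu_i^s\,t_i^s\,r(t_i^s),
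$$
a sum of nonnegative terms.

**Proposition 3.1.** *For all $z\in\mathbb R^m_+$ and $s\ge1$,*
$$
H(z)\le H_s+\langle u^s-z,t^s\rangle.\tag{3.1}
$$
*Moreover $e_s\le H_s-H_{s-1}$ for $s\ge2$, the series $\sum e_s$ converges, and there is $R$ with $u_i^s\le R$ for all $i$ and $s$.*

**Proof.** By the chain rule and (2.2), the objective in (2.1) and the convex function $L(\cdot,u^s)$ have the same one-sided directional derivatives at $x^s$. So $x^s$ minimizes $L(\cdot,u^s)$, that is, $h(u^s)=L(x^s,u^s)$. Now (3.1) is the inequality $h(z)\le L(x^s,z)$.

Taking $z=u^{s-1}$ gives $e_s\le H_s-H_{s-1}$. Since $H_s\le\gamma f^*$, the series converges. Finally,
$$
h(u^1)\le h(u^s)\le f(\hat x)-\langle u^s,g(\hat x)\rangle,
$$
which bounds $u^s$ by (P2). $\square$

**Proposition 3.2.** *The sequence $\{\bar x^s\}$ is bounded, its limit points solve $(P)$, and $\lim f(x^s)=\lim h(u^s)=f^*$. Every limit point $z$ of $\{u^s\}$ satisfies $h(z)=f^*$ and solves $(D)$.*

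**Proof.** Let $h_\infty=\lim h(u^s)\le f^*$. By (2.5), $u_i^s|t_i^s|\le R\eta+C_\eta e_s$ for every $\eta>0$. Hence $\langle u^s,t^s\rangle\to0$ and
$$
f(x^s)=h(u^s)+\gamma^{-1}\langle u^s,t^s\rangle\to h_\infty .
$$
By convexity, $\limsup f(\bar x^s)\le h_\infty$. By (2.3), (2.4) and the concavity of $g_i$,
$$
\log\frac{R}{u_i^0}\ \ge\ \sum_{k=1}^s\log w(t_i^k)\ \ge\ -\sum_{k=1}^st_i^k\ \ge\ -\gamma s\,g_i(\bar x^s).\tag{3.2}
$$
So the convex function $\Theta=\max\{f-f^*,-g_1,\dots,-g_m\}$ satisfies $\limsup\Theta(\bar x^s)\le0$.

If a finite convex function has one nonempty bounded sublevel set, then all its sublevel sets are bounded [7, Corollary 8.7.1]. Since $\{\Theta\le0\}=X^*$, the sequence $\{\bar x^s\}$ is bounded, and each limit point $\bar x$ lies in $X^*$. Then $f^*=f(\bar x)\le h_\infty$, so $h_\infty=f^*$. The last assertion follows from the upper semicontinuity of $h$. $\square$

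It remains to show that $\{u^s\}$ converges. For scalars $z\ge0$ and $u>0$, let $d(z,u)=z\log(z/u)-z+u\ge0$, with $0\log0=0$. For vectors, let $D(z,u)=\sum_id(z_i,u_i)$. For fixed $z$, we have $D(z,u)\to0$ if and only if $u\to z$.

**Lemma 3.3.** *Let $\sigma(t)=\max\{t-r(t),0\}$. For all $z\in\mathbb R^m_+$ and $s\ge1$,*
$$
D(z,u^s)-D(z,u^{s-1})\le H_s-H(z)+\sum_i(u_i^s-z_i)\,\sigma(t_i^s).\tag{3.3}
$$

**Proof.** We have $-\log w=\log(1+r)\le r$. With (2.4), this gives
$$
-\log w(t)\le\min\{t,r(t)\}=t-\sigma(t)\le r(t).
$$
Hence, by (2.3),
$$
d(z_i,u_i^s)-d(z_i,u_i^{s-1})=-z_i\log w(t_i^s)-u_i^s\,r(t_i^s)\le(z_i-u_i^s)\big(t_i^s-\sigma(t_i^s)\big).
$$
Sum over $i$ and use (3.1). $\square$

**Proposition 3.4.** *If $\sigma(t)=O(t^2)$ as $t\to0$, and in particular if $\psi'''(0)$ exists, then $\{u^s\}$ converges to a solution of $(D)$.*

**Proof.** By the hypothesis and (2.5), there is $C>0$ with $\sigma(t)\le C\,t\,r(t)$ for all $t$. The sum in (3.3) is therefore at most $Ce_s\le C(H_s-H_{s-1})$ for $s\ge2$.

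Let $z$ be a limit point of $\{u^s\}$. By Proposition 3.2, $z$ solves $(D)$ and $H_s\uparrow H(z)$. By (3.3), the quantity
$$
D(z,u^s)+C\big(H(z)-H_s\big),\qquad s\ge1,
$$
is nonincreasing. It tends to zero along a subsequence, hence along the whole sequence. Thus $u^s\to z$. $\square$

## 4. General scaling functions

For a general $C^2$ function $\psi$ we know only that $\sigma(t)=o(t)$. Near the origin, the error in (3.3) is then small compared with the step, but not with its square. We handle this by bounding the total length of the steps.

For a sequence $v^0,v^1,\dots$ in $\mathbb R^m_{++}$ and indices $a<b$, write
$$
\delta(a,b)=\sqrt{D(v^b,v^a)}.
$$

**Lemma 4.1.** *There is $N=N(m)$ such that any $N$ indices include three, $a<b<c$, with*
$$
\delta(a,c)-\delta(b,c)\ge\frac{\delta(a,b)}{2m}.\tag{4.1}
$$

**Proof.** Let $x,z>0$ and $y=(1-\theta)x+\theta z$ with $0\le\theta\le1$. The function $A(\xi)=d(\xi,x)-d(\xi,y)$ is affine and $A(x)\le0$, so $d(y,x)=A(y)\le\theta A(z)$. Convexity of $d(z,\cdot)$ gives $A(z)\ge\theta\,d(z,x)\ge0$. Together these yield
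$$
d(z,x)-d(z,y)=A(z)\ge\sqrt{d(y,x)\,d(z,x)}.\tag{4.2}
$$

Color each pair $a<b$ by the set $\{i:v_i^a\le v_i^b\}$ together with the first $i$ that maximizes $d(v_i^b,v_i^a)$. There are at most $m2^m$ colors. By Ramsey's theorem, if $N$ is large enough in terms of $m$, any $N$ indices include $a<b<c$ whose three pairs have the same color.

For this triple, each $v_i^b$ lies between $v_i^a$ and $v_i^c$. Sum (4.2) over the coordinates, keeping on the right only the common maximizing coordinate. This gives
$$
\delta(a,c)^2-\delta(b,c)^2\ge\delta(a,b)\,\delta(a,c)/m.
$$
If $\delta(a,c)>0$, divide by $\delta(a,c)+\delta(b,c)\le2\delta(a,c)$. Otherwise the three points coincide and (4.1) is trivial. $\square$

**Lemma 4.2.** *There is $\varepsilon=\varepsilon(m)>0$ with the following property. Let $\{v^j\}$ be bounded, let $\lambda_j\ge0$, and put $\delta^*(j,c)=\max\{\delta(j,c),\lambda_j\}$. If*
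$$
\delta^*(j+1,c)\le\delta(j,c)+\varepsilon\lambda_j\qquad\text{whenever }j+1<c,\tag{4.3}
$$
*then $\sum\lambda_j<\infty$.*

**Proof.** Take $N$ from Lemma 4.1, and set $M_p=(100m)^p$ and $\varepsilon=1/(12M_N)$. Define the length and the size of an index interval $[a,b]$ by
$$
\ell(a,b)=\sum_{a\le j<b}\lambda_j,\qquad \Delta(a,b)=\max_{a\le j<c\le b}\delta^*(j,c),
$$
both being zero if $a=b$. Iterating (4.3) gives
$$
\delta^*(j,c)\le\delta(q,c)+\varepsilon\ell(q,j)\qquad(q<j<c).\tag{4.4}
$$
In particular, $F_c(q)=\delta(q,c)+\varepsilon\ell(q,c)$ is nonnegative and nonincreasing in $q<c$. Call $[a,b]$ a *$p$-block* if $a$ is the largest index below $b$ with $\ell(a,b)>M_p\Delta(a,b)$.

Suppose that $\sum\lambda_j=\infty$. Since $\delta(0,c)$ is bounded in $c$, (4.4) gives $\Delta(0,b)\le O(1)+\varepsilon\ell(0,b)$. Hence there is an $N$-block $J_N$.

For $p=N,\dots,1$ we construct an index $c_p\in J_p$ and a $(p-1)$-block $J_{p-1}\subset J_p$ lying strictly to the left of $c_p$. Writing $\ell_p>0$ for the length of $J_p$, we require:

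(a) $\delta(q,c_p)\ge\ell_p/(4M_p)$ for all $q\in J_{p-1}$;

(b) $G_p=F_{c_p}+\dots+F_{c_N}$ decreases by at most $12\ell_{p-1}/M_p$ across $J_{p-1}$.

Put $G_{N+1}=0$. Suppose that $J_p=[a,b]$ has been constructed, and write $\ell=\ell_p$ and $M=M_p$.

*Choice of $c_p$.* For $a\le j<b$ we have $\lambda_j\le\Delta(a,b)<\ell/M$. Let $k$ be the first index with $\ell(a,k)\ge\ell/2$. Then $k+1<b$ and $\ell(k+1,b)\ge\ell/2-2\ell/M\ge\ell/3$. By the maximality of $a$, there are $k<j<c_p\le b$ with $\delta^*(j,c_p)\ge\ell/(3M)$. By (4.4),
$$
\delta(q,c_p)\ge\frac{\ell}{3M}-\varepsilon\ell\ge\frac{\ell}{4M}\qquad(a\le q\le k).
$$
So (a) holds for any choice of $J_{p-1}$ inside $[a,k]$.

*Choice of $J_{p-1}$.* Starting from $k$ and moving left, cut adjacent $(p-1)$-blocks from $[a,k]$ for as long as possible. The remainder has length at most $M_{p-1}\Delta(a,b)\le\ell/4$, so the blocks have total length at least $\ell/4$.

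Across $[a,k]$, the function $F_{c_p}$ decreases by at most $F_{c_p}(a)\le2\ell/M$. The function $G_{p+1}$ decreases by at most $12\ell/M_{p+1}\le\ell/M$. So $G_p$ decreases by at most $3\ell/M$ in total, and by averaging one of the blocks satisfies (b).

*Conclusion.* We have obtained $c_1<\dots<c_N$. Let $p'<p<p''$. Both $c_{p'}$ and $c_p$ lie in $J_p$, and $F_{c_{p''}}$ is one of the nonincreasing summands of $G_{p+1}$. Using (b) at level $p+1$ and (a) at level $p$, we get
$$
\delta(c_{p'},c_{p''})-\delta(c_p,c_{p''})\le F_{c_{p''}}(c_{p'})-F_{c_{p''}}(c_p)\le\frac{12\ell_p}{M_{p+1}}<\frac1{2m}\cdot\frac{\ell_p}{4M_p}\le\frac{\delta(c_{p'},c_p)}{2m}.
$$
This contradicts Lemma 4.1. $\square$

**Proposition 4.3.** *The NR multipliers satisfy $\sum_s\|u^s-u^{s-1}\|<\infty$.*

**Proof.** Take $\varepsilon$ from Lemma 4.2. Since $r(t)=t+o(t)$, there is $\eta>0$ such that
$$
8\sigma(t)^2\le\varepsilon^2\,t\,r(t)\quad\text{and}\quad r(t)^2\le2\,t\,r(t)\qquad(|t|\le\eta).\tag{4.5}
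$$
Let $C=C_\eta$. For scalars $0\le z\le u$, Taylor's formula gives $(u-z)^2\le2u\,d(z,u)$.

In the sum in (3.3), discard the terms with $z_i>u_i^s$. For the remaining terms with $|t_i^s|\le\eta$, use the last inequality, (4.5) and the Cauchy–Schwarz inequality. For the others, use (2.5). The result is
$$
D(z,u^s)-D(z,u^{s-1})\le H_s-H(z)+\frac\varepsilon2\sqrt{D(z,u^s)\,e_s}+Ce_s.\tag{4.6}
$$

Fix an integer $T\ge4C/\varepsilon^2$, and put
$$
s_j=1+jT,\qquad v^j=u^{s_j},\qquad \lambda_j=\sqrt{T\,(H_{s_{j+1}}-H_{s_j})}.
$$
By Proposition 3.1 and the Cauchy–Schwarz inequality,
$$
\sum_{s_j<s\le s_{j+1}}\sqrt{e_s}\le\lambda_j.\tag{4.7}
$$

To verify (4.3), let $j+1<c$ and $z=v^c$. For $s_j\le s\le s_{j+1}$ we have $H(z)-H_s\ge\lambda_{j+1}^2/T$. In this range define
$$
V_s=D(z,u^s)+C\,(H_{s_{j+1}}-H_s)+(s-s_j)\,\lambda_{j+1}^2/T.
$$
For $s>s_j$, (4.6) and $e_s\le H_s-H_{s-1}$ give $V_s-V_{s-1}\le\frac\varepsilon2\sqrt{V_se_s}$. Hence $\sqrt{V_s}\le\sqrt{V_{s-1}}+\frac\varepsilon2\sqrt{e_s}$. At the two ends of the range,
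$$
V_{s_j}=\delta(j,c)^2+\frac CT\lambda_j^2\le\Big(\delta(j,c)+\frac\varepsilon2\lambda_j\Big)^2,\qquad V_{s_{j+1}}=\delta(j+1,c)^2+\lambda_{j+1}^2.
$$
Summing over $s$ and using (4.7) gives (4.3).

By Lemma 4.2 and (4.7), $\sum\sqrt{e_s}<\infty$. Finally, (2.3), (2.5) and (4.5) give
$$
|u_i^s-u_i^{s-1}|=u_i^s\,|r(t_i^s)|\le\sqrt{2Re_s}+Ce_s,
$$
and the right side is summable. $\square$

Collecting these results, we obtain Theorem 4.9 of [6], with finite length as an additional conclusion.

**Theorem 4.4.** *Assume (P1) and (P2), and let $\psi$ be a $C^2$ function satisfying (A1)–(A3) and (A6). Let $\{x^s\}$ and $\{u^s\}$ be generated by (2.1)–(2.2), with any $\mu>0$ and $u^0\in\mathbb R^m_{++}$. Then:*

(i) *$\{u^s\}$ converges to a solution of $(D)$, and $\sum_s\|u^s-u^{s-1}\|<\infty$;*

(ii) *$\{\bar x^s\}$ is bounded;*

(iii) *every limit point of $\{\bar x^s\}$ solves $(P)$;*

(iv) *$\lim f(x^s)=\lim h(u^s)=f^*$.*

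**Proof.** Proposition 3.2 gives (ii)–(iv). By Proposition 4.3 the sequence $\{u^s\}$ has finite length, so it converges. Its limit solves $(D)$ by Proposition 3.2. $\square$

## 5. Examples

For the three classical methods, the function $r$ is as follows.

| Method | $\psi(t)$ | $r(t)$ |
|---|---|---|
| Exponential multiplier | $1-e^{-t}$ | $e^t-1$ |
| Logarithmic modified barrier | $\log(1+t)$ | $t$ |
| Hyperbolic modified barrier | $t/(1+t)$ | $t+t^2/4$ |

In each case $\sigma\equiv0$. The two explicit exponential penalty–modified barrier functions in [6, Section 6] agree near the origin with the last two entries. Proposition 3.4 therefore applies to all five, and Section 4 is not needed for their convergence.

By contrast, let $\log\psi'(t)=-t+|t|^{3/2}$ for $|t|\le1/9$, continued by its tangent lines outside this interval, and let $\psi(0)=0$. This $\psi$ satisfies the hypotheses of Theorem 4.4, but $\sigma(t)\sim|t|^{3/2}$ as $t\to0$. It is covered by Section 4 and not by Proposition 3.4.

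## 6. Concluding remarks

Logarithmic convexity enters the proof only through the tangent inequality (2.4). The telescoping sum (3.2) also shows that the constraint violation of $\bar x^s$ is $O(1/s)$. The argument requires exact minimization in (2.1), and it does not decide whether the unaveraged sequence $\{x^s\}$ converges.
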